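# Cancelling Client Drift with the Perturbation Radius: Tight Rates for Sharpness-Aware Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedSAM-MGS (Shi et al., 2023) combines local Sharpness-Aware Minimization (SAM) with Multiple Gossip Steps (MGS) to reduce the disagreement between clients. Its convergence theory, however, counts the SAM perturbation only as an error. We show that the perturbation can accelerate convergence, and we determine by how much. We introduce a *drift-matched radius*, which each client computes from one inner product, with no additional gradients or messages. With exact gradients and logarithmically many gossip steps, it lowers the number of rounds needed to reach an $\epsilon$-stationary point from $\Theta(L\Delta\sigma_g\epsilon^{-3})$ to $\Theta(L\Delta\sigma_g^{1/2}\epsilon^{-5/2})$. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma_g$ the data heterogeneity. For stochastic non-convex problems, we prove upper and lower bounds that match, up to absolute constants, in the noise, the heterogeneity, the spectral gap, and the numbers of clients, local steps and gossip steps. The lower bound holds for every constant learning rate and every choice of radii, even radii chosen with full knowledge of the problem. Hence the drift-matched radius is optimal. In contrast, no radius schedule shared by the clients improves on decentralized FedAvg in the worst case.

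## 1 Introduction

In decentralized federated learning (DFL), clients train on their own data and average their models with their neighbors. As in FedAvg (McMahan et al., 2017), they take several local steps between exchanges. On heterogeneous data these steps move the clients apart, so their gradients are evaluated at inconsistent points. This *client drift* contributes a term of order $T^{-2/3}$ to the non-convex rate after $T$ rounds (Koloskova et al., 2020).

Shi et al. (2023) proposed two remedies. DFedSAM uses SAM (Foret et al., 2021) as the local optimizer, and DFedSAM-MGS also gossips $Q$ times per round. Both perform well in their experiments.

**Motivation.** The main bound of Shi et al. (2023, Theorem 4.5) increases with the perturbation radius $\rho$. It is therefore smallest at $\rho=0$, where the method is decentralized FedAvg (DFedAvg). This leaves a basic question open: *can the SAM perturbation provably accelerate DFL, and what is the best rate that any choice of radius can give?*

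We answer both parts. A client descends along its local gradient, while SAM ascends along that gradient. The ascent ray therefore points almost back to the model with which the client began the round. We choose the radius that comes closest to this model. The first-order drift then cancels, up to gradient noise. Our lower bound shows that no radius can remove what remains.

**Contribution.**

- We prove a new convergence theorem for DFedSAM-MGS (**Theorem 4.4**). For the original fixed radius, it gives linear speedup in the number of clients. For the drift-matched radius, the heterogeneity $\sigma_g$ in the local $T^{-2/3}$ term is replaced by $\min\{\sigma_g,\sigma_l\}$, where $\sigma_l$ is the gradient noise, at the cost of a $T^{-4/5}$ term.
- We determine the optimal round complexity over all radii, and over all radii shared by the clients, in all parameters and without logarithmic gaps (**Theorem 4.8**). The drift-matched radius attains the first, and a small fixed radius attains the second.
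- We deduce that SAM and MGS are complementary: the improved exponent requires both. The lower bound also shows that the topology term stated by Shi et al. (2023) needs a correction (**Remark 4.10**).

## 2 Related Work

**Decentralized Federated Learning (DFL).** Decentralized SGD was analyzed by Lian et al. (2017), and DFedAvg by Sun et al. (2022). Koloskova et al. (2020) give the reference bound for gossip with local steps. For one local step, Takezawa et al. (2026) sharpen its noise term using all eigenvalues of the gossip matrix, and we use their observation in Lemma A.3. OledFL (Li et al., 2024) changes the initialization of each DFedSAM round. In all these analyses the heterogeneity error is at least quadratic in the learning rate. Lower bounds for Local SGD on convex problems appear in Glasgow et al. (2022) and Patel et al. (2026). We follow that literature in treating small and large learning rates separately.

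**Sharpness-Aware Minimization (SAM).** Andriushchenko and Flammarion (2022) analyze SAM with a vanishing unnormalized perturbation. Si and Yun (2023) show that a constant radius can leave an error floor. FedSAM (Qu et al., 2022) brought SAM to centralized FL. FedLESAM (Fan et al., 2024) changes the direction of the perturbation. FedSCAM (Rahil et al., 2026) varies the radius across clients and reports less drift than FedSAM in experiments.

**Multiple Gossip Steps (MGS).** Accelerated gossip with large-batch gradient steps is nearly optimal among general decentralized first-order methods (Lu and De Sa, 2021; Yuan et al., 2022). These methods take no local steps. Other methods remove heterogeneity through correction variables (Liu et al., 2023; Alghunaim, 2024). Both families avoid the heterogeneity drift studied here, and we do not improve on their rates. Our optimality claims concern the DFedSAM-MGS iteration, which contains DFedAvg and FedSAM with full participation and plain averaging.

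The closest earlier idea is due to Lim et al. (2025). They apply backward error analysis to centralized FedSAM with an unnormalized perturbation, and observe that it offsets the leading drift term of FedAvg while adding a batch-noise term. Their result is an approximate modified loss and does not give a convergence rate. To our knowledge, the radius rule, the rate it attains and the lower bound over all radii are new.

## 3 Methodology

### 3.1 Problem Setting

We consider $m$ clients solving

$$
\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).
$$

All clients start from the same point $x^0$, with $f(x^0)-\inf f\le\Delta$. Client $i$ holds $x_i^t$ at the start of round $t$. As in Shi et al. (2023), stationarity is measured at $\bar x^t=\frac1m\sum_i x_i^t$.

**The Challenges in DFL.** Inconsistency has two sources.

- *Incomplete averaging.* Gossip leaves $x_i^t$ away from $\bar x^t$. More gossip steps reduce this error.
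- *Local steps.* Gradients are evaluated away from $x_i^t$. This error remains even with exact averaging.

### 3.2 DFedSAM-MGS with a Drift-Matched Radius

Algorithm 1 is DFedSAM-MGS with the radii $\rho_i^{t,k}\ge0$ left free. DFedSAM is the case $Q=1$. We write $\hat g=g/\|g\|$, with $\hat g=0$ if $g=0$.

> **Algorithm 1.** For each round $t=0,\dots,T-1$ and each client $i$ in parallel:
>
> 1. Set $y_i^{t,0}=x_i^t$.
> 2. For $k=0,\dots,K-1$, draw a new independent batch $\xi\sim\mathcal D_i$ and compute
> $$g_i^{t,k}=\nabla F_i(y_i^{t,k};\xi),\qquad w_i^{t,k}=y_i^{t,k}+\rho_i^{t,k}\,\hat g_i^{t,k},$$
> $$\tilde g_i^{t,k}=\nabla F_i(w_i^{t,k};\xi'),\qquad y_i^{t,k+1}=y_i^{t,k}-\eta\,\tilde g_i^{t,k}.$$
> 3. Gossip $Q$ times, so that $x_i^{t+1}=\sum_j (W^Q)_{ij}\,y_j^{t,K}$.

The original method uses $\xi'=\xi$. We also allow $\xi'$ to be an independent batch. The two radius rules we analyze are

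$$
\text{fixed: }\ \rho_i^{t,k}=\rho,\qquad\qquad
\text{drift-matched: }\ \rho_i^{t,k}=\rho+\max\big\{0,\langle x_i^t-y_i^{t,k},\,\hat g_i^{t,k}\rangle\big\}.
$$

The base radius $\rho$ may be zero. In that case the drift-matched point $w_i^{t,k}$ is the projection of $x_i^t$ onto the ascent ray. In general the drift-matched rule satisfies

$$
\|w_i^{t,k}-x_i^t\|\le\rho+\min_{r\ge0}\|y_i^{t,k}-x_i^t+r\,g_i^{t,k}\|. \tag{1}
$$

We call the radii *shared* if $\rho_i^{t,k}$ does not depend on $i$. This covers fixed radii, schedules in $(t,k)$, and DFedAvg.

## 4 Convergence Analysis

We state the assumptions and results here. The upper bounds are proved in **Appendix A** and the lower bounds in **Appendix B**.

**Definition 4.1** (Gossip matrix). The matrix $W\in[0,1]^{m\times m}$ is symmetric and satisfies $W\mathbf 1=\mathbf 1$. Its eigenvalues are $\lambda_1=1,\lambda_2,\dots,\lambda_m$, with $\max_{j\ge2}|\lambda_j|\le\lambda<1$. We set

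$$
P=\frac{\mathbf 1\mathbf 1^\top}{m},\qquad \mu=\lambda^Q,\qquad \chi=\frac{\mu}{1-\mu},\qquad \Psi=\frac1m\sum_{j=2}^m\frac{\lambda_j^{2Q}}{1-\lambda_j^{2Q}}\le\chi .
$$

**Assumption 4.2** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz. If $\xi'=\xi$, every $\nabla F_i(\cdot;\xi)$ is also $L$-Lipschitz.

**Assumption 4.3** (Noise and heterogeneity). For all $x$ and $i$, we have $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$ and

$$
\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_l^2,\qquad \frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2 .
$$

These are the conditions used by Shi et al. (2023). They state smoothness only for $f_i$, but their proof also applies it to $F_i(\cdot;\xi)$. Throughout, we write

$$
\gamma=K\eta,\qquad \kappa=K\eta L,\qquad \sigma_{\min}=\min\{\sigma_g,\sigma_l\},\qquad \nu=\chi\sigma_g+(1+\sqrt\Psi)\frac{\sigma_l}{\sqrt K}.
$$

**Theorem 4.4.** *Let Assumptions 4.2 and 4.3 hold, and let $0<\eta\le\frac{1-\lambda^Q}{10KL}$. Then Algorithm 1 satisfies*

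$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{4L\Delta}{\kappa T}+\frac{5\kappa\sigma_l^2}{mK}+13\kappa^2(\omega+\nu)^2+13L^2\rho^2, \tag{2}
$$

*where $\omega=\sigma_g$ for the fixed radius, and $\omega=\min\{\sigma_g,\ \sigma_l+\kappa\sigma_g\}$ for the drift-matched radius.*

Tuning the learning rate gives the following rates.

**Corollary 4.5** (Fixed radius). *For a suitable $\eta$, the left side of (2) is*

$$
\mathcal O\!\left(\sqrt{\frac{L\Delta\sigma_l^2}{mKT}}+\Big(\frac{L\Delta(\sigma_g+\nu)}{T}\Big)^{2/3}+\frac{L\Delta}{(1-\lambda^Q)T}+L^2\rho^2\right).
$$

**Corollary 4.6** (Drift-matched radius). *For a suitable $\eta$, the left side of (2) is*

$$
\mathcal O\!\left(\sqrt{\frac{L\Delta\sigma_l^2}{mKT}}+\Big(\frac{L\Delta(\sigma_{\min}+\nu)}{T}\Big)^{2/3}+\sigma_g^{2/5}\Big(\frac{L\Delta}{T}\Big)^{4/5}+\frac{L\Delta}{(1-\lambda^Q)T}+L^2\rho^2\right).
$$

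**Remark 4.7.** Both corollaries replace the leading term $(KT)^{-1/2}$ of Shi et al. (2023) by $(mKT)^{-1/2}$. They preserve it for $\rho=\mathcal O((mKT)^{-1/4})$, whereas the earlier rates take $\rho=\mathcal O(T^{-1/2})$. Since $\omega\le\sigma_g$, bound (2) is never worse for the drift-matched radius than for the fixed one. The rule itself needs no knowledge of $\sigma_l$ or $\sigma_g$.

The next theorem shows that no other radii do better. Define

$$
\Lambda=\frac{\sigma_l^2}{mK\epsilon^2}+\frac{\sigma_{\min}+\chi\sigma_g+\sigma_l\sqrt{(1+\chi)/K}}{\epsilon}+\sqrt{\frac{\sigma_g}{\epsilon}},
$$

$$
T_{\rm opt}=\frac{L\Delta}{\epsilon^2}\,\Lambda,\qquad\qquad T_{\rm sh}=\frac{L\Delta}{\epsilon^2}\Big(\Lambda+\frac{\sigma_g}{\epsilon}\Big).
$$

An *instance* consists of a dimension, a gossip matrix, local objectives and an initial point that satisfy the conditions above with the given parameters.

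**Theorem 4.8** (Optimal round complexity).

*(i) Let $0<\epsilon\le\sigma_g$ and $\rho\le\epsilon/(10L)$. For a suitable $\eta$, the drift-matched radius makes the left side of (2) at most $\epsilon^2$ on every instance whenever $T\ge500\,T_{\rm opt}$. The fixed radius does so whenever $T\ge500\,T_{\rm sh}$.*

*(ii) There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, let $m$ be a multiple of $4$, and let $0<\epsilon\le c_0\min\{\sigma_g,\sqrt{L\Delta}\}$. For every $\eta>0$ there is an instance on which, with probability at least $1/2$ and simultaneously for all nonnegative radii,*

$$
\|\nabla f(\bar x^t)\|\ge2\epsilon\qquad\text{for all }t\le c_0T_{\rm opt}.
$$

*For shared radii, the same statement holds with $T_{\rm sh}$ in place of $T_{\rm opt}$.*

**Remark 4.9.** For $\epsilon\le\sigma_g$, the DFedAvg bound of Koloskova et al. (2020) has order $T_{\rm sh}$. Part (ii) shows that it is tight and that no shared radius improves it. With exact gradients,

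$$
T_{\rm sh}\asymp\frac{L\Delta(1+\chi)\sigma_g}{\epsilon^3},\qquad T_{\rm opt}=\frac{L\Delta\chi\sigma_g}{\epsilon^3}+\frac{L\Delta\sqrt{\sigma_g}}{\epsilon^{5/2}} .
$$

Thus gossip alone cannot improve the exponent $3$. Neither can the radius alone, if $\chi>0$ is fixed. Together they give the exponent $5/2$ as soon as $Q\ge\frac{\log(\sigma_g/\epsilon)}{2(1-\lambda)}$. With noise and this $Q$, the gain in rounds is of order $\min\{\sigma_g/\sigma_l,\sqrt{\sigma_g/\epsilon}\}$, provided $\sigma_l\le\sigma_g$ and the first term of $\Lambda$ does not dominate. If $\sigma_l\ge\sigma_g$, no radius gains more than a constant factor.

**Remark 4.10.** The topology term stated by Shi et al. (2023), of order $K^{-1/2}T^{-3/2}(1-\lambda)^{-2}$, is smaller than ours, but it cannot hold in general. Take $K=2$, $Q=1$, $L=\Delta=\sigma_g=1$ and $\sigma_l=0$, with $1-\lambda=\rho=T^{-1/2}$ and $\eta=(2T)^{-1/2}$. Their Theorem 4.5 gives $\min_{t\le T}\mathbb E\|\nabla f(\bar x^t)\|^2=\mathcal O(T^{-1/2})$. Theorem 4.8(ii), with $\epsilon$ a small multiple of $T^{-1/6}$, gives $\Omega(T^{-1/3})$. The discrepancy comes from their estimate of the inner product in the descent inequality, which omits the consensus error $x_i^t-\bar x^t$.

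## 5 Conclusions and Future Work

We have determined the best worst-case round complexity that DFedSAM-MGS can reach through its perturbation radius. A local projection rule attains it. With enough gossip, this rule outperforms every shared schedule when heterogeneity dominates gradient noise. The results concern stationarity, and we make no claim about test accuracy. The lower bound is a worst case over gossip matrices, for constant learning rates and one ascent step. Learning-rate schedules, several ascent steps and the exact complexity on a prescribed graph remain open.

# Supplementary Material

Throughout, $s=\sigma_l/\sqrt K$. Other notation introduced in an appendix is local to that appendix.

## A Convergence Analysis for the Fixed and Drift-Matched Radii

For a family of random vectors $a=(a_i)_{i\le m}$, define the norm $\|a\|_*=(\frac1m\sum_i\mathbb E\|a_i\|^2)^{1/2}$. Put

$$
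h_i^t=\nabla f_i(x_i^t),\qquad G_t=\big(\mathbb E\|\nabla f(\bar x^t)\|^2\big)^{1/2},\qquad C_t=\|x^t-\bar x^t\|_*,\qquad D_t=\max_{k<K}\|w^{t,k}-x^t\|_* .
$$

All second moments are finite, by induction on the steps. The assumptions give

$$
\|h^t-\nabla f(\bar x^t)\|_*\le\sigma_g+LC_t. \tag{3}
$$

The learning-rate condition is $\kappa(1+\chi)\le1/10$.

### A.1 Preliminary Lemmas

**Lemma A.1.** *We can write $\tilde g_i^{t,k}=h_i^t+b_i^{t,k}+n_i^{t,k}$, where $\|b_i^{t,k}\|\le L\|w_i^{t,k}-x_i^t\|$. Ordered lexicographically by $(t,k,i)$, the $n_i^{t,k}$ are martingale differences with second moments at most $\sigma_l^2$.*

*Proof.* If $\xi'=\xi$, take $b=\nabla F_i(w;\xi)-\nabla F_i(x_i^t;\xi)$ and $n=\nabla F_i(x_i^t;\xi)-h_i^t$. Otherwise take $b=\nabla f_i(w)-h_i^t$ and $n=\nabla F_i(w;\xi')-\nabla f_i(w)$. In both cases the batch in $n$ is independent of the earlier draws and of the point at which it is evaluated. ∎

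**Lemma A.2** (Local drift). *With $\omega$ as in Theorem 4.4,*

$$
LD_t\le\tfrac54\big[\kappa(\omega+s+G_t+LC_t)+L\rho\big].
$$

*Proof.* Let $H_t=\sigma_g+G_t+LC_t$, so that $\|h^t\|_*\le H_t$ by (3). Lemma A.1 gives

$$
\|y^{t,k}-x^t+k\eta h^t\|_*=\eta\Big\|\sum_{j<k}(b^{t,j}+n^{t,j})\Big\|_*\le\kappa D_t+\gamma s. \tag{4}
$$

Hence $Y_t:=\max_{k<K}\|y^{t,k}-x^t\|_*\le\gamma H_t+\kappa D_t+\gamma s$.

Both rules satisfy $D_t\le Y_t+\rho$. For the drift-matched rule, this is (1) with $r=0$. Therefore

$$
(1-\kappa)D_t\le\gamma(H_t+s)+\rho. \tag{5}
$$

For the drift-matched rule we may also take $r=k\eta$ in (1). Since $\|g^{t,k}-h^t\|_*\le\sigma_l+LY_t$, inequality (4) yields $D_t\le\kappa D_t+\gamma s+\gamma\sigma_l+\kappa Y_t+\rho$. Substituting the bound on $Y_t$,

$$
(1-\kappa-\kappa^2)D_t\le\gamma\big(\sigma_l+\kappa H_t+(1+\kappa)s\big)+\rho. \tag{6}
$$

Use (5) when $\omega=\sigma_g$, and (6) otherwise. As $\kappa\le0.1$, we obtain $0.89D_t\le\gamma(\omega+G_t+LC_t+1.1s)+\rho$. Finally, $1.1/0.89<5/4$. ∎

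Let $G$, $C$ and $D$ be the root mean squares of $G_t$, $C_t$ and $D_t$ over $0\le t<T$. Put $E=L(C+D)$.

**Lemma A.3** (Consensus error). $LC\le\kappa\chi(\sigma_g+E)+\kappa s\sqrt\Psi$.

*Proof.* Let $b^t$ and $n^t$ be the averages of $b^{t,k}$ and $n^{t,k}$ over $k$. Unrolling from the common initial point,

$$
x^t-\bar x^t=-\gamma\sum_{j=1}^t(W^{Qj}-P)(h^{t-j}+b^{t-j}+n^{t-j}).
$$

The vectors $n_i^\tau$ are pairwise orthogonal in mean square, and $\mathbb E\|n_i^\tau\|^2\le s^2$. Thus

$$
\Big\|\sum_{j=1}^t(W^{Qj}-P)n^{t-j}\Big\|_*^2\le\frac{s^2}{m}\sum_{j\ge1}\|W^{Qj}-P\|_F^2=s^2\Psi .
$$

The matrix $W^{Qj}-P$ annihilates constant families and has operator norm at most $\mu^j$. By (3),

$$
C_t\le\gamma\sum_{j=1}^t\mu^j(\sigma_g+LC_{t-j}+LD_{t-j})+\gamma s\sqrt\Psi .
$$

Take the root mean square over $t$, and use the triangle inequality and $\sum_{j\ge1}\mu^j=\chi$. ∎

### A.2 Proof of Theorem 4.4

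Take the root mean square in Lemma A.2 and add Lemma A.3. This gives

$$
E\le\tfrac54\kappa(1+\chi)E+\tfrac54\big[\kappa(\omega+\nu+G)+L\rho\big].
$$

The coefficient of $E$ on the right is at most $1/8$. Hence

$$
E\le\tfrac17G+\tfrac{10}7\kappa(\omega+\nu)+\tfrac{10}7L\rho. \tag{7}
$$

Gossip preserves the mean, so $\bar x^{t+1}=\bar x^t-\gamma(\nabla f(\bar x^t)+e_t+N_t)$, where

$$
e_t=\frac1m\sum_i\big(h_i^t-\nabla f_i(\bar x^t)+b_i^t\big),\qquad N_t=\frac1m\sum_i n_i^t .
$$

We have $\frac1T\sum_t\mathbb E\|e_t\|^2\le E^2$ and $\mathbb E\|N_t\|^2\le s^2/m$. Moreover, $N_t$ has mean zero given the earlier rounds. Smoothness and Young's inequality give

$$
\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\gamma2G_t^2+\frac\gamma2\mathbb E\|e_t\|^2+\frac{3\gamma\kappa}2\Big(G_t^2+\mathbb E\|e_t\|^2+\frac{s^2}m\Big).
$$

Summing over $t$ and using $\kappa\le0.1$,

$$
0.35\,G^2\le\frac{\Delta}{\gamma T}+0.65E^2+\frac{1.5\kappa s^2}{m}.
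$$

By (7), $0.65E^2\le0.04G^2+4\kappa^2(\omega+\nu)^2+4L^2\rho^2$. Rearranging and dividing by $0.31$ proves (2). ∎

### A.3 Proof of Corollaries 4.5 and 4.6 and Theorem 4.8(i)

For the drift-matched radius, $\omega\le\sigma_{\min}+\kappa\sigma_g$. Corollary 4.6 follows from (2) with

$$
\kappa=\min\left\{\frac{1-\mu}{10},\ \Big(\frac{mKL\Delta}{\sigma_l^2T}\Big)^{1/2},\ \Big(\frac{L\Delta}{(\sigma_{\min}+\nu)^2T}\Big)^{1/3},\ \Big(\frac{L\Delta}{\sigma_g^2T}\Big)^{1/5}\right\},
$$

where entries with a zero denominator are omitted. For Corollary 4.5, replace $\sigma_{\min}$ by $\sigma_g$ and drop the last entry.

For Theorem 4.8(i), take $\kappa=1/(100\Lambda)$ for the drift-matched radius and $\kappa=1/(100(\Lambda+\sigma_g/\epsilon))$ for the fixed radius. Both choices are admissible, because $\epsilon\le\sigma_g$ implies $\Lambda\ge1+\chi$. Since $1+\sqrt\Psi\le\sqrt{2(1+\chi)}$, both give $\kappa(\omega+\nu)\le\epsilon/50$. The four terms of (2) are then at most $0.8\epsilon^2$, $0.05\epsilon^2$, $0.01\epsilon^2$ and $0.13\epsilon^2$. ∎

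## B Lower Bounds for Arbitrary Radii

It suffices to prove Theorem 4.8(ii) with $\|\nabla f(\bar x^t)\|\ge\epsilon$. Indeed, replacing $\epsilon$ by $2\epsilon$ changes $T_{\rm opt}$ and $T_{\rm sh}$ by at most a factor of $16$.

We may also assume that $\epsilon=1$ and $L=400$. To return to general values, replace $F_i(x;\xi)$ by $\epsilon RF_i(x/R;\xi)$ with $R=400\epsilon/L$, multiply the radii by $R$, and multiply $\eta$ by $R/\epsilon$. This rescales the trajectories and preserves $\kappa$, $\sigma_l/\epsilon$, $\sigma_g/\epsilon$ and $L\Delta/\epsilon^2$.

Let $C_*$ be a sufficiently large absolute constant. By taking $c_0$ small, we may assume $\Delta\ge2$ and $\sigma_g\ge C_*^2$. Fix any finite horizon $T$, and put

$$
B=200,\qquad U=\max\{1,\kappa\},\qquad\text{so that}\qquad \kappa=400\gamma=2\gamma B .
$$

The six quantities to be matched are

$$
\Lambda_1=\sqrt{\sigma_g},\quad \Lambda_2=\chi\sigma_g,\quad \Lambda_3=\sigma_{\min}+s,\quad \Lambda_4=s\sqrt\chi,\quad \Lambda_5=\frac{s^2}{m},\quad \Lambda_6=\sigma_g .
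$$

The last is needed only for shared radii.

We build an objective with a narrow descending channel. The averaged model advances along the channel only if almost all perturbed points lie in it. We then choose local objectives for which no radii can achieve this.

### B.1 Preliminary Lemmas

Write $x=(u,v)$, where $u$ is a vector and $v$ a scalar, and let $u(x)$ and $v(x)$ denote these components. Define

$$
p(\alpha)=\begin{cases}0,&\alpha\le0,\\ \alpha^2/2,&0\le\alpha\le1,\\ \alpha-1/2,&\alpha\ge1,\end{cases}\qquad\qquad \psi(u)=p(\|u\|-1),
$$

$$
f(u,v)=p(2-v)+p(\|u\|)+50\big[p(v+\psi(u))-p(v-\psi(u))\big].
$$

**Lemma B.1.**

*(a) We have $f\ge0$, $f(0)=3/2$ and $\|\nabla f\|\le B$. The gradient is $301$-Lipschitz, and $\nabla_uf$ is a multiple of $u$.*

*(b) If $v\le1$ or $\|u\|\ge1$, then $\|\nabla f\|\ge1$.*

*(c) We have $\partial_vf\ge-1$ everywhere, and $\partial_vf\ge49$ if $\|u\|\ge|v|+3$.*

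*Proof.* (a) The function $p$ is nonnegative and nondecreasing, and $\psi\ge0$, so $f\ge0$. The functions $p(\|u\|)$ and $\psi$ are the Moreau envelopes of the distances to the origin and to the unit ball. Their gradients are therefore $1$-Lipschitz and have norm at most $1$. The gradient $p'(v\pm\psi)(\pm\nabla\psi,1)$ of $p(v\pm\psi)$ is then $3$-Lipschitz and has norm at most $\sqrt2$. This gives the Lipschitz constant $301$ and the bound $101\sqrt2\le B$. Finally, $f$ depends on $u$ only through $\|u\|$.

(b) For $\|u\|\ge1$, the radial derivative is $1+50[p'(v+\psi)+p'(v-\psi)]\,p'(\|u\|-1)\ge1$. For $\|u\|\le1$ and $v\le1$, we have $\psi=0$ and $\partial_vf=-1$.

(c) We have $\partial_vf=-p'(2-v)+50[p'(v+\psi)-p'(v-\psi)]$, and the bracket is nonnegative. If $\|u\|\ge|v|+3$, then $\psi\ge|v|+1$ and the bracket equals $1$. ∎

The instances in Section B.2 start at $x^0=0$ and have the form

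$$
F_i(u,v;\xi)=f(u,v)+q_i(u;\xi),\qquad \sum_i\mathbb Eq_i=0 .
$$

In each of them $\nabla q_i$ is $1$-Lipschitz, $\|\mathbb E\nabla q_i\|\le\sigma_g$, and the variance of $\nabla q_i$ is at most $\sigma_l^2$. Thus Assumptions 4.2 and 4.3 hold. Half of the clients receive the sign $\phi_i=1$ and the others $\phi_i=-1$.

The gossip matrix is $W=P+\lambda\Pi$, where $\Pi$ is one of the projections $0$, $\phi\phi^\top/m$ and $I-P$. Each choice satisfies Definition 4.1. With $\bar g_i^t=\frac1K\sum_k\tilde g_i^{t,k}$, we have

$$
x^t-\bar x^t=-\gamma\sum_{j=1}^t\mu^j\,\Pi\,\bar g^{t-j}. \tag{8}
$$

Put $\chi_t=\sum_{j=1}^t\mu^j$ if $\Pi\ne0$, and $\chi_t=0$ if $\Pi=0$. The absolute row sums of $\Pi$ are at most $2$. Hence the $\nabla f$ terms contribute at most $2\gamma B\chi_t=\kappa\chi_t$ to each row of (8). In particular, $|v(x_i^t)-\bar v^t|\le\kappa\chi_t$, where $\bar x^t=(\bar u^t,\bar v^t)$. Distinguishing $\mu^t\le1/2$ from $\mu^t>1/2$ also gives

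$$
\chi_t\ge\tfrac12\min\{\chi,t\}\qquad\text{if }\Pi\ne0. \tag{9}
$$

We use the following terms.

- A local step is *outer* if its perturbed point satisfies $\|u(w)\|\ge|v(w)|+3$, and *inner* otherwise.
- A round is *blocked* if at least $mK/50$ of its $mK$ steps are outer.
- Round $t$ is *critical* if $|\bar v^t|\le U$ and $(t+1)\gamma>1$. If $\kappa\le1$, a critical round has $t\gamma\ge1/2$.

**Lemma B.2.** *If every critical round $t<T$ is blocked, then $\|\nabla f(\bar x^t)\|\ge1$ for all $t\le T$.*

*Proof.* By Lemma B.1(c), every round satisfies $\bar v^{t+1}\le\bar v^t+\gamma$, and a blocked round satisfies $\bar v^{t+1}\le\bar v^t$. We show by induction that $\bar v^t\le1$. If $(t+1)\gamma\le1$, then $\bar v^{t+1}\le(t+1)\gamma\le1$. If $\bar v^t<-U$, then $\bar v^{t+1}<-U+\gamma\le0$. In the remaining case the round is critical, hence blocked. Lemma B.1(b) completes the proof. ∎

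**Lemma B.3.** *Consider an inner step of client $i$ in a critical round, and write $w=y+rg$ with $r\ge0$. Then $\|u(w)\|\le5U+\kappa\chi_t+Br$, and*

$$
\|u(y)+r\nabla q_i(u(y);\xi)\|\le5U+\kappa\chi_t+2Br. \tag{10}
$$

*Proof.* Only $f$ depends on $v$, so $|v(w)|\le U+\kappa\chi_t+\gamma B+Br$. The first claim follows from $\|u(w)\|<|v(w)|+3$ and $\gamma B+3\le4U$. The vector in (10) differs from $u(w)$ by $r\nabla_uf(y)$, which has norm at most $Br$. ∎

### B.2 Hard Instances

We call an instance a *trap* if, with probability at least $1/2$, we have $\|\nabla f(\bar x^t)\|\ge1$ for all $t\le T$ and all nonnegative radii.

**Lemma B.4** (Curved local trajectories). *If $\min\{\kappa,1\}\Lambda_1\ge C_*$, there is a trap.*

*Proof.* Let $\Pi=0$ and $u=(a,b)\in\mathbb R^2$. Fix smooth compactly supported functions $\varphi_1$ and $\varphi_2$ such that:

- $0\le\varphi_1\le1$, with $\varphi_1=0$ on $(-\infty,1/8]$ and $\varphi_1=1$ on $[1/4,2]$;
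- $|\varphi_2'|\le1$, with $\varphi_2(b)=b$ on $[-1,1]$.

Let $C_\varphi\ge1$ bound the norms of the gradient and Hessian of $\varphi_1(a)\varphi_2(b)$. Set

$$
z=\frac{\sigma_g}2,\qquad S=\gamma z,\qquad \theta=\frac{S}{UC_\varphi},
$$

$$
h(a,b)=\theta S\,\varphi_1(a/S)\,\varphi_2(b/S),\qquad q_i=\phi_i(-za+h).
$$

Then $\|\nabla^2h\|\le1$, $\|\nabla h\|\le z/400$ and $|\partial_bh|\le\theta\le z/400$. Moreover,

$$
\frac{\gamma\theta}{U}=\frac{\min\{\kappa,1\}^2\sigma_g}{2\cdot400^2\,C_\varphi}.
$$

For large $C_*$ we therefore have $\gamma\theta\ge1000U$, $S\ge400\gamma\theta$ and $2B+z/400\le0.01z$.

Suppose that a critical round is not blocked. Then each sign class contains a client with fewer than $K/25$ outer steps. Each of these two clients has an *early* inner step, of index below $K/25$. Each also has a *late* inner step, of index above $K-1-K/25\ge0.46K$.

*The round starts near $a=0$.* Let $(a_k,b_k)$ be the iterates of the positive client. Every step increases $a_k$ by an amount between $0.99\eta z$ and $1.01\eta z$. At an inner step, (10) gives

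$$
|a_k-rz|\le5U+0.01rz, \tag{11}
$$

so $a_k\ge-5U$. The early step thus gives $a_0\ge-5U-1.01S/25$. The negative client starts at the same point and satisfies the same inequalities with $-a$ in place of $a$. Hence $|a_0|\le0.05S$.

*The positive client moves almost in a straight line.* We have $a_k\le1.06S$, so (11) gives $r\le2\gamma$ at every inner step, and hence $Br\le U$. By Lemma B.3, each inner step satisfies $\|u(w)\|\le6U\le S/8$ and

$$
|b_k+r\,\partial_bh(a_k,b_k)|\le7U. \tag{12}
$$

In particular, $\partial_bh$ vanishes at the perturbed point of every inner step. The total movement of $b$ during the round is therefore at most $\gamma B+\gamma\theta/25\le U+\gamma\theta/25$.

*The late ray misses the channel.* At the early step $j$, we have $a_j\le0.05S+1.01S/25<S/8$. Thus (12) gives $|b_j|\le7U$. At the late step $k$, it follows that

$$
|b_k|\le8U+\gamma\theta/25\le S,\qquad 0.4S\le a_k\le1.06S .
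$$

Hence $\partial_bh(a_k,b_k)=\theta$, and (11) gives $r\ge\gamma/3$. Now (12) implies $\gamma\theta/3\le15U+\gamma\theta/25$, which contradicts $\gamma\theta\ge1000U$.

Every critical round is therefore blocked, and Lemma B.2 applies. ∎

**Lemma B.5** (Incomplete averaging and shared radii). *Let $\kappa\le1$. If $\kappa\Lambda_2\ge C_*$, there is a trap. If $\kappa\Lambda_6\ge C_*$, there is a trap for shared radii.*

*Proof.* Let $u\in\mathbb R^2$, $c_1=(\sigma_g,0)$ and $c_2=(0,\sigma_g/2)$. Split each sign class into two equal groups $l=1,2$, with $q_i=\phi_i\langle c_l,u\rangle$. Take $\Pi=\phi\phi^\top/m$ for the first claim and $\Pi=0$ for the second. In both cases, clients of the same sign start each round at the same point.

Fix a critical round and put $A=7+\kappa\chi_t$. Suppose that two clients of the same sign, one from each group, have inner steps of the same index $k$. Let $r_1,r_2$ be their multipliers in Lemma B.3, and let $u^0$ be the $u$-component of their starting point. Their iterates are within $\gamma B\le1/2$ of $u^0-k\eta\phi_ic_l$. With $\tau_l=r_l-k\eta$, inequality (10) gives

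$$
\|u^0+\tau_l\phi_ic_l\|\le A+2B|\tau_l|,\qquad l=1,2 .
$$

Let $\tau=\max_l|\tau_l|$. Subtracting the two vectors and using $c_1\perp c_2$ gives $\sigma_g\tau/2\le2A+4B\tau$. Since $\sigma_g\ge16B$, we conclude that

$$
\tau\le8A/\sigma_g,\qquad \|u^0\|\le10A. \tag{13}
$$

*First claim.* Suppose that all four groups contain an inner step of index $k$. By (13), half the difference of the two starting $u$-components has norm at most $10A$. By (8), its norm is at least $\gamma\chi_t\|c_1+c_2\|/2-\kappa\chi_t$. Hence

$$
\gamma\chi_t(\sigma_g/2-4400)\le70,
$$

and so $\gamma\chi_t\sigma_g\le280$ for large $C_*$. But (9) gives $\gamma\chi_t\sigma_g\ge\frac12\min\{\gamma\Lambda_2,\sigma_g/2\}>280$. Thus at every index $k$ some group has only outer steps, and the round is blocked.

*Second claim.* Here $A=7$. For the two clients above, a shared radius means $r_1\|g_1\|=r_2\|g_2\|$. We have

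$$
\|g_1\|\ge\sigma_g-B\ge\tfrac32(\sigma_g/2+B)\ge\tfrac32\|g_2\|>0,
$$

so $r_2\ge\frac32r_1$. Together with $|r_l-k\eta|\le56/\sigma_g$ from (13), this gives $k\eta\sigma_g\le280$. That is false for $k\ge K/2$ when $C_*$ is large. There are $\lfloor K/2\rfloor\ge K/3$ such indices, and at each of them some group has only outer steps. At least $mK/12$ steps are outer, so the round is blocked.

In both cases Lemma B.2 applies. ∎

**Lemma B.6** (Gradient noise). *Let $\kappa\le1$. Suppose that the maximum of $\Lambda_1,\dots,\Lambda_5$ is attained by $\Lambda_l$ for some $l\in\{3,4,5\}$, and that $\kappa\Lambda_l\ge C_*$. Then there is a trap.*

*Proof.* Let $n=(2mKT)^2$, and let $e_0,\dots,e_n$ be an orthonormal basis of the $u$-space. Draw $\xi=(\varsigma,J)$ uniformly from $\{\pm1\}\times\{1,\dots,n\}$, and set

$$
q_i(u;\xi)=\langle\phi_i\sigma_{\min}e_0+\varsigma\sigma_le_J,\ u\rangle .
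$$

Take $\Pi=I-P$ in the case of $\Lambda_4$, and $\Pi=0$ otherwise.

At most $2mKT$ indices $J$ are drawn, so they are all distinct with probability at least $1/2$. We work on this event, which does not depend on the radii. Since $\nabla_uf$ is a multiple of $u$, coordinate $J$ of every iterate is zero until $J$ is drawn.

*The case of $\Lambda_5$.* The mean descent noise of round $t$ is orthogonal to $\bar u^t$ and has squared norm $\Lambda_5$. The terms $\phi_i\sigma_{\min}e_0$ average to zero. For large $C_*$ we have $\gamma^2\Lambda_5\ge3\kappa$, and so

$$
\|\bar u^{t+1}\|\ge\sqrt{\|\bar u^t\|^2+3\kappa}-\kappa/2\ge\min\{\|\bar u^t\|,1\}+\kappa/2 .
$$

Therefore $\|\bar u^t\|\ge\min\{1,t\kappa/2\}$. At each time, either $\|\bar u^t\|\ge1$ or $\bar v^t\le t\gamma\le1$. Lemma B.1(b) applies.

*The cases of $\Lambda_3$ and $\Lambda_4$.* In the first case, $2\sigma_l\ge\Lambda_3\ge C_*$. In the second, $\Lambda_4\ge\Lambda_3$ gives $\chi\ge1$, and $\Lambda_4\ge\Lambda_2$ gives $s\ge\sigma_g\sqrt\chi$. Thus $\sigma_l\ge4B$ in both cases.

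Fix a critical round and put $A=5+\kappa\chi_t$. At an inner step, the coordinate of (10) along the newly drawn $e_J$ gives $r\sigma_l\le A+2Br$. Hence $r\sigma_l\le2A$ and $2Br\le A$. Since $\|\nabla q_i\|\le\sqrt2\sigma_l$, inequality (10) now gives $\|u(y)\|\le5A$.

Suppose that two clients of opposite signs have inner steps of the same index $k\ge K/2$. The difference of their $u$-iterates has norm at most $10A$. Expand this difference using (8) and the local updates. The $\nabla f$ terms contribute at most $1+\kappa\chi_t$. The remainder has a component of size at least $2k\eta\sigma_{\min}$ along $e_0$, and each descent draw contributes along its own basis vector. Therefore

$$
\gamma\Big(\sigma_{\min}^2+s^2+2s^2\sum_{j=1}^t\mu^{2j}\Big)^{1/2}\le51+11\kappa\chi_t, \tag{14}
$$

where the sum is absent if $\Pi=0$.

In the case of $\Lambda_3$, (14) gives $\gamma\Lambda_3\le51\sqrt2$, which is false for large $C_*$.

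In the case of $\Lambda_4$, we have $\mu\ge1/2$, so

$$
\sum_{j=1}^t\mu^{2j}=\chi_t\,\frac{\mu(1+\mu^t)}{1+\mu}\ge\frac{\chi_t}3 .
$$

Put $Z=\gamma s\sqrt{\chi_t}$. From $s\ge\sigma_g\sqrt\chi$ we get $Z\ge\gamma\sigma_g\chi_t$. Then (14) gives $0.8Z\le51+4400Z/\sigma_g$, and so $Z\le102$ for large $C_*$. On the other hand, (9) gives $Z\ge\min\{\gamma\Lambda_4/\sqrt2,\ \sigma_g/4\}>102$. This is again a contradiction.

Thus at every index $k\ge K/2$, one sign class has only outer steps. At least $mK/6$ steps are outer, and Lemma B.2 applies. ∎

### B.3 Proof of Theorem 4.8(ii)

For arbitrary radii, let $\Lambda_*=\max\{\Lambda_1,\dots,\Lambda_5\}$. Then $T_{\rm opt}\le5L\Delta\Lambda_*$. For shared radii, include $\Lambda_6$ in the maximum, so that $T_{\rm sh}\le6L\Delta\Lambda_*$.

Suppose first that $\kappa\Lambda_*\le C_*$. Take $W=P$ and $x^0=0$, and give every client the deterministic one-dimensional objective $p(\Delta-v)$. Its initial gap is at most $\Delta$. Its derivative lies in $[-1,0]$ and equals $-1$ for $v\le\Delta-1$. Whatever the radii, $\bar v^t\le t\gamma$. Since $\Delta\ge2$, the gradient norm equals $1$ for all $t$ up to

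$$
\frac{\Delta}{2\gamma}=\frac{L\Delta}{2\kappa}\ge\frac{L\Delta\Lambda_*}{2C_*}.
$$

This proves the claim whenever $c_0\le1/(12C_*)$.

Suppose now that $\kappa\Lambda_*>C_*$. If $\kappa>1$, Lemma B.4 applies because $\Lambda_1\ge C_*$. If $\kappa\le1$, apply Lemma B.4, B.5 or B.6, according to which quantity attains the maximum. Each lemma gives a trap for any prescribed horizon $T$, and in particular for the horizon in the theorem. ∎
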